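# The Depth of Neural Cryptography with Inexact Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerault, Hambitzer, Ronen and Shamir showed that three extra layers protect any ReLU implementation of a keyed primitive against real-valued queries. Their proof assumes exact weights. We determine the cost of dropping this assumption for fully connected networks in which every parameter, including the zero weights, may suffer a worst-case error of at most $\tau$.

The cost is exponential in the output length. If outputs are read exactly, every polynomial-size secure implementation of a pseudorandom function with $m$ output bits has at least $2^m-1$ hidden layers, even for exponentially small $\tau$. Conversely, if one-way functions exist, every primitive with $m=O(\log\lambda)$ has a secure implementation with $2^m+L_0$ layers and inverse-polynomial $\tau$. Here $\lambda$ is the key length, and $L_0$ is a polynomial determined by the circuits of the primitive and of a signature scheme. If outputs are randomly rounded to $p$ bits, the term $2^m$ becomes $\min\{2^m,\Theta(p/\log\lambda)\}$ in both bounds, for any $m$, polynomially bounded weights and small inverse-polynomial $\tau$. The construction encodes signatures in the locations at which its output changes, and switches its key off at those locations.

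**Keywords:** Deep neural cryptography, analog hardware, depth lower bounds, secure implementation.

## 1 Introduction

A deep neural network (DNN) which implements a cipher accepts real numbers where the cipher expects bits. Gerault, Hambitzer, Ronen and Shamir [11] showed that this freedom breaks the natural implementations of AES. They also gave a general repair, consisting of three extra layers, after which every real query can be simulated from one binary query. One of the applications they envisage is cryptography on analog photonic chips.

On such a chip the weights are analog too. A weight of 1 is only approximately 1, and a weight of 0 may let a faint signal pass between two unrelated neurons. It is easy to keep a network *correct* under small errors of this kind, since each layer can round its values again. We ask whether it can be kept *secure*, and whether a constant number of extra layers is still enough.

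The answer depends on the number $m$ of output bits. Suppose that the attacker sees exact outputs, as in [11]. Then a block cipher has no efficient secure implementation which tolerates weight errors. On the other hand, the primitive which receives a plaintext and an index $i$, and returns the $i$-th bit of the ciphertext, does have one. Placing copies of this secure network side by side, in common layers, necessarily destroys its security.

**Why Depth Matters.** Call a layer *dead* on an input if all its neurons output zero. Nothing crosses a dead layer, whatever the weight errors are. We show that on inputs with no dead layer, small errors can expose the value of every neuron. However, all the inputs which kill a given layer produce the same output. A secure network therefore needs, roughly, a separate layer for every possible output value.

This argument also seems to rule out secure implementations altogether. A network is continuous, so between two inputs with different outputs there is a transition region in which no layer is dead. The attacker can find it by binary search. The network must switch its key off there, and it must still know the correct output. We resolve this conflict by letting the *position* of the transition spell out the output, together with a signature on it. Near the transition, the network verifies its answer with a public key and does not need to compute it.

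**Contributions.** All our results concern fully connected ReLU networks under worst-case parameter errors of size at most $\tau$.

1. We give a polynomial-time attack which clones any $\tau$-correct implementation of a block cipher with $L$ hidden layers, with error $L2^{-m}+\epsilon$. It uses only binary plaintexts, and reads $O(L\log\lambda)$ bits of each output when the other parameters are polynomial. With exact outputs and finite-bit weights, one fixed, key-independent error pattern suffices (Theorem 1).
2. We deduce that a secure implementation of a pseudorandom function needs $\min\{2^m-1,\Omega(p/\log\lambda)\}$ layers at output precision $p$, when the weights and $1/\tau$ are polynomially bounded (Corollary 1).
3. Assuming one-way functions, we implement any primitive with $L_0+\min\{2^m,O(p/\log\lambda)\}$ layers, whenever this number is polynomial. The tolerance is inverse polynomial, and $L_0$ does not depend on $p$. The attacker may choose a non-binary input and new weight errors in every query (Theorem 2).

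These results do not contradict [11], whose model has $\tau=0$. They show that its constant overhead cannot be extended to positive tolerance.

## 2 Related Work

**Deep Neural Cryptography.** The closest work is [11], from which we take the simulation-based notion of security. A similar mask was used by Daniely and Vardi [7], and by Chen, Gollakota, Klivans and Meka [5], to prove hardness of learning. Kim and Lee [16] attacked the protected AES of [11] through floating-point arithmetic. That attack concerns a particular transformation, whereas our lower bound holds for every implementation in our model.

**Learning and Extracting Networks.** Daniely, Srebro and Vardi [6] proved that randomly perturbed networks are hard to learn from random examples. Their reduction confines the secret to neurons which are inactive when it matters, an idea which we also use. It treats one specially chosen function and allows no queries, so the learner cannot search for transitions. Cryptanalytic extraction [3,4] recovers weights from finite differences in the inputs, while we take finite differences in the weights. The fact that a weight gradient divided by a bias gradient reveals an activation is known from federated learning [9,17].

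**Signatures and Tampering.** Angluin and Kharitonov [1] used signatures to make membership queries useless. Goldwasser, Kim, Vaikuntanathan and Zamir [13] built networks which verify a signature encoded in their input. Digital circuits which resist tampering were studied in [10,15]. In our setting the faults are small, but they touch all the connections at once, and their analog effect is visible in the output.

**Metastability.** To digitize a real number we use a Gray code with at most one unstable bit, as in the metastability-containing circuits of Friedrichs, Függer and Lenzen [8]. We compute it by repeated folding, a standard device in deep networks [19].

## 3 Preliminaries

### 3.1 Networks and Notation

A network of depth $L\ge1$ computes
$$h^0=x,\qquad h^\ell=\mathrm{ReLU}(A^\ell h^{\ell-1}+b^\ell)\quad(1\le\ell\le L),\qquad \mathcal D_\theta(x)=A^{L+1}h^L+b^{L+1}.$$
The vector $\theta$ lists all the entries of all the $A^\ell$ and $b^\ell$, including the zeroes. The *width* $w$ bounds the size of every layer, including the input and the output. The affine expression computed by a neuron is its *preactivation*. Hidden layer $\ell$ is *dead* if $h^\ell=0$, and an input is *live* if no hidden layer is dead. We write $\|\cdot\|$ for the maximum norm and take logarithms in base 2.

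A *primitive* is a polynomial-time family $\mathcal B_k:\{0,1\}^n\to\{0,1\}^m$ with $k\in\{0,1\}^\lambda$. An *implementation* is a probabilistic polynomial-time algorithm which maps $k$ to a rational vector $\theta$. The layer sizes, and an integer $W\ge\max\{1,\|\theta\|\}$, are public and depend only on $\lambda$. The key may be embedded in $\theta$ in any way.

### 3.2 The Threat Model

The model has a *tolerance* $\tau\in(0,1]$, with $\log(1/\tau)$ polynomially bounded, and a *precision* $p$, which is polynomially bounded or infinite.

**Definition 1 (Correctness).** *A network is $\tau$-correct for $f:\{0,1\}^n\to\{0,1\}^m$ if $\|\mathcal D_{\theta+E}(s)-f(s)\|\le1/3$ for all binary $s$ and all $\|E\|\le\tau$. An implementation is $\tau$-correct if its network is always $\tau$-correct for $\mathcal B_k$.*

A *query* is a rational pair $(x,E)$ with $\|E\|\le\tau$ and no restriction on $x$. If $p=\infty$, the oracle $\mathcal O$ returns $\mathcal D_{\theta+E}(x)$. Otherwise it replaces each coordinate $y$ by $2^{-p}\lfloor2^py+U\rfloor$, with a fresh uniform $U\in[0,1)$. This models measurement noise. The answer is within $2^{-p}$ of $y$, and the answers for $y$ and $y'$ have statistical distance at most $2^p|y-y'|$.

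Efficient adversaries are non-uniform and run in polynomial time.

**Definition 2 (Security).** *An implementation is $(\tau,p)$-secure if for every efficient $\mathcal A$ there is an efficient $\mathcal A'$ such that $(k,\mathcal A^{\mathcal O})$ and $(k,\mathcal A'^{\mathcal B_k})$ are computationally indistinguishable for uniform $k$.*

## 4 Attacking Every Implementation

### 4.1 Attack Overview

Consider first the transformation of [11]. It outputs $\mathrm{ReLU}(c_i-\mathrm{MASK}(x))$, where $c_i$ is a sanitized output bit. Suppose that the mask is carried to the end by one neuron in each layer. Start from a plaintext with $c_i=1$, and move one coordinate inwards by $1/6$, so that the mask is $1/2$. Now take a neuron which holds an internal bit $h$, and add $\tau\le1/2$ to the zero weight from it to the next mask neuron. The output becomes $1/2-\tau h$. Thus the mask itself leaks every internal bit, even when $m=1$.

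A general implementation need not contain such a channel. However, a random perturbation creates one on almost every live input. We use it to read all the neurons, and then learn each neuron separately.

Let $\mu(f)=\max_y\Pr_s[f(s)=y]$, where $s$ is uniform in $\{0,1\}^n$. For a block cipher, $\mu=2^{-m}$.

**Theorem 1 (Cloning).** *There is an absolute constant $C$ with the following property. Let a network be $\tau$-correct for $f$, let $0<\epsilon\le1/2$, and suppose that*
$$p\ge C\,L\log\frac{wLW}{\tau\epsilon}.$$
*In time polynomial in $w,L,1/\epsilon$ and $\log(W/\tau)$, an attacker can output a circuit $g$ with*
$$\Pr[g(s)\ne f(s)]\le L\mu(f)+\epsilon.$$
*The probability is over the attack and a fresh uniform $s$. All the queried inputs are binary.*

*If $p=\infty$ and the parameters are multiples of $2^{-b}$ for a known $b$, the attack needs only random known plaintexts, all evaluated under a single error vector chosen independently of $\theta$. The time is then also polynomial in $b$.*

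For the proof, put $N=(L+1)w$ and $\beta=\epsilon/(8N)$. We use $Q=O(w\beta^{-1}\log\beta^{-1})$ plaintexts, with the constant fixed in Section 4.3. Let $R$ be the least power of two with $R\ge16NwWQ/(\tau\epsilon)$, and set
$$\Lambda=R^{L+1},\qquad\gamma=\Lambda^{-2}.$$
We choose $C$ so that $2^{-p}\le\Lambda^{-10}$.

Within the tolerance, every parameter has absolute value at most $2W$. The absolute values of one neuron's parameters therefore sum to at most $R/8$. It follows that all values on binary inputs are at most $\Lambda$, and that a change in one layer is amplified by at most $\Lambda$ in later layers.

**Algorithm 1: Clone**

1. Draw the entries of $E_0$ independently and uniformly from $R^{-1}\mathbb Z\cap[-\tau/2,\tau/2]$. Write $\phi=\theta+E_0$.
2. Draw $Q$ uniform plaintexts, and discard those which are not live under $\phi$.
3. On the others, estimate all the neurons of $\mathcal D_\phi$ to within $\gamma$.
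4. Fit each neuron by linear programming. Return the fitted network, with its outputs rounded to bits.

### 4.2 Reading the Hidden Layers

Fix a binary $s$ and evaluate the network with parameters $\phi$. Let $\xi^0$ be the first unit vector and let $\tilde\xi^\ell=A^\ell\xi^{\ell-1}$. For $\ell\le L$, obtain $\xi^\ell$ from $\tilde\xi^\ell$ by zeroing the coordinates of the inactive neurons. Call $s$ *regular* if:

- every hidden preactivation has absolute value at least $1/(2R)$; and
- $|\tilde\xi^\ell_i|\ge\|\xi^{\ell-1}\|/(2R)$ for all $i$ and all $\ell\le L+1$.

**Lemma 1.** *A fixed $s$ fails to be regular with probability at most $4N/(\tau R)$ over $E_0$.*

*Proof.* Each entry of $E_0$ has at least $\tau R/2$ possible values, spaced $1/R$ apart. Fix a neuron and condition on the earlier layers. Given the neuron's weights, at most one value of its bias violates the first condition.

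The second condition is trivial if $\xi^{\ell-1}=0$. Otherwise choose $j$ with $|\xi^{\ell-1}_j|=\|\xi^{\ell-1}\|$. Given the other weights, at most one value of the $j$-th weight violates the condition. A union bound over at most $N$ neurons finishes the proof. ∎

Thus all $Q$ plaintexts are regular, except with probability $\epsilon/4$.

**Lemma 2.** *If $s$ is regular, polynomially many queries decide whether it is live. If it is live, they also give every neuron value to within $\gamma$.*

*Proof.* Let $y$ be the first output and let $\delta^\ell_i=\partial y/\partial b^\ell_i$. Then $\partial y/\partial A^\ell_{ij}=\delta^\ell_ih^{\ell-1}_j$.

Add $\Lambda^{-3}\le\tau/2$ to one parameter. Every preactivation moves by at most $\Lambda^{-1}<1/(2R)$. No neuron switches, so the difference quotient equals the derivative. We therefore obtain every partial derivative to within $2\Lambda^{-7}\le\Lambda^{-6}$.

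If some layer is dead, then $\delta^1=0$. If $s$ is live, each layer has an active neuron, and regularity gives $\|\xi^\ell\|\ge\|\xi^{\ell-1}\|/(2R)$. By the chain rule, for every $\ell\le L+1$,
$$(2R)^{-(L+1)}\le|\tilde\xi^{L+1}_1|=\Big|\sum_i\delta^\ell_i\tilde\xi^\ell_i\Big|\le w(2wW)^{L+1}\|\delta^\ell\|.$$
Since $4w^2W\le R$, this gives $\|\delta^\ell\|\ge\Lambda^{-2}$. The estimate of $\delta^1$ thus decides liveness.

For live $s$, choose the $i$ whose estimate of $|\delta^\ell_i|$ is largest. That estimate is at least $\Lambda^{-2}/2$. Dividing the estimate of $\delta^\ell_ih^{\ell-1}_j$ by the estimate of $\delta^\ell_i$ gives $h^{\ell-1}_j$ with error at most $2\Lambda^2(1+\Lambda)\Lambda^{-6}\le\gamma$. The outputs are observed directly. ∎

### 4.3 Rebuilding the Network

We use the $\epsilon$-net theorem [2,14] in the following form. For a set family of VC dimension $d$ and $\beta\le1/2$, a sample of $O(d\beta^{-1}\log\beta^{-1})$ independent points meets every member of probability at least $\beta$, except with probability $\beta$.

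*Proof of Theorem 1, first part.* Assume that all the sampled plaintexts are regular. Consider one neuron, with value $v(s)$ and previous layer $h(s)$. Denote their estimates by $\hat v(s)$ and $\hat h(s)$. Find $(a,a_0)$ with entries in $[-2W,2W]$ such that every live sample satisfies
$$a\cdot\hat h+a_0\le\hat v+R\gamma,$$
and also
$$a\cdot\hat h+a_0\ge\hat v-R\gamma\qquad\text{if }\hat v>\gamma\text{ or the neuron is an output.}$$
The true parameters are feasible. Indeed, replacing $h$ by $\hat h$ changes the left side by at most $R\gamma/8$, and $\hat v>\gamma$ implies that a hidden neuron is active. A solution can therefore be found in polynomial time.

For any $(a,a_0)$, let $S^+$ be the set of live inputs with $a\cdot h+a_0>v+2R\gamma$. Let $S^-$ be the set of live inputs with $a\cdot h+a_0<v-2R\gamma$, where for a hidden neuron we also require $v>2R\gamma$. For a feasible solution, neither set contains a sample. On a live input outside both sets, the fitted neuron applied to the true $h$ is within $2R\gamma$ of $v$.

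Fix $\phi$. As $(a,a_0)$ varies, the sets $S^+$ are halfspaces in the features $(h(s),v(s))$, intersected with a fixed set. The same holds for $S^-$. We thus have at most $2N$ families of VC dimension at most $w+2$. Choose $Q$ according to the $\epsilon$-net theorem. Except with probability $2N\beta=\epsilon/4$, the sets belonging to all the fitted neurons have total probability at most $\epsilon/4$.

On any other live input, the errors $e_\ell$ of the fitted network satisfy $e_0=0$ and $e_\ell\le2R\gamma+(R/8)e_{\ell-1}$. Hence $e_{L+1}\le2\Lambda\gamma<1/6$. By $\tau$-correctness, rounding gives $f(s)$.

It remains to count the inputs which are not live. All inputs which kill layer $\ell$ have the same output under $\phi$, and hence the same value of $f$. They have probability at most $\mu(f)$. The total error is at most $L\mu(f)+3\epsilon/4$. ∎

### 4.4 One Static Error Pattern Suffices

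*Proof of Theorem 1, second part.* Increase $R$, if necessary, to a power of two which is at least $2^b$. All the entries of $\phi$ are then multiples of $1/R$. Number the parameters $1,\dots,M$ and put $\zeta=\Lambda^{-3}$. Use the error vector $E_0+E_1$, where the $j$-th entry of $E_1$ is $\zeta^{M+j}$.

Fix a regular $s$ and freeze its activation pattern under $\phi$. Every preactivation under $\phi+E_1$ is then a polynomial in $\zeta$. Expanding it over paths shows that its coefficients are multiples of $1/\Lambda$. Their absolute values sum to at most $((2W+1)(w+1))^{L+1}\le\Lambda$. Each preactivation therefore moves by at most $\zeta\Lambda<1/(2R)$. By induction on the layers, the frozen pattern is the true one.

Write an output as $\sum_ta_t\zeta^t$. The numbers $\Lambda a_t$ are integers, and $\zeta\sum_t|\Lambda a_t|<1/2$. Repeatedly rounding, subtracting and dividing by $\zeta$ recovers all of them from the exact output.

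The coefficient $a_0$ is the output under $\phi$. A product of two entries of $E_1$ has degree greater than $2M$, so $a_{M+j}$ is the partial derivative in parameter $j$, for $1\le j\le M$. These are all the data used in Lemma 2, and the rest of the attack is unchanged. ∎

### 4.5 The Depth Lower Bound

**Corollary 1.** *Let $\mathcal B$ be a pseudorandom function with $n=\omega(\log\lambda)$. For all large $\lambda$, every $\tau$-correct and $(\tau,p)$-secure implementation satisfies*
$$L\ge\min\Big\{2^m-1,\ \frac{c\,p}{\log(2wLW/\tau)}\Big\},$$
*where $c>0$ is an absolute constant.*

*Proof.* Let $\pi_y=\Pr_s[\mathcal B_k(s)=y]$. The sum $\sum_y(\pi_y-2^{-m})^2$ equals the collision probability of two random outputs minus $2^{-m}$. By pseudorandomness its expectation over $k$ is negligible. Hence $\mathbb E\,\mu(\mathcal B_k)\le2^{-m}+\mathrm{negl}(\lambda)$.

Suppose that the bound fails for infinitely many $\lambda$. For those $\lambda$ we have $2^m\ge L+2$. If $c$ is small enough, Theorem 1 applies with $\epsilon=1/(2L+4)$. Up to a negligible term, the clone predicts a fresh output with probability at least
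$$1-L2^{-m}-\epsilon\ \ge\ 2^{-m}+\frac1{2L+4}.$$
This can be tested efficiently given $k$. By pseudorandomness, a circuit produced by an efficient $\mathcal A'^{\mathcal B_k}$ passes the test with probability at most $2^{-m}+\mathrm{negl}(\lambda)$. This contradicts Definition 2. ∎

## 5 A Matching Defense and Its Security Proof

We need a perfectly correct signature scheme with deterministic signing and signatures of fixed length. It must be *strongly unforgeable*: an efficient attacker with a signing oracle has negligible probability of producing a valid message–signature pair which it did not receive. Such schemes exist if one-way functions exist; see [18] and [12, Sections 6.4 and 6.5.2].

The implementation generates signing keys $(sk,vk)$. Its secret is $\kappa=(k,sk)$, which appears only in the biases of one group of neurons, called the *register*. All other parameters are public. The network has three parts:

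1. A *front end* finds the nearest binary point $s$, and converts the distance from $x$ to $s$ into an integer position.
2. A *core* outputs $\mathcal B_k(s)$ up to a position which encodes a signature, and $0^m$ beyond it. At that position it switches the register off.
3. A *tail* removes the analog traces of the core at all other positions.

### 5.1 Gates Which Tolerate Errors

Let $w\ge\max\{4n,4m,10\}$ bound the width of the network described below. Assume that $\tau\le c_0/w^3$ for a small absolute constant $c_0$.

Every neuron from layer 2 onwards will have value at most $30w$. Lemma 4 proves this for layer 2, and it follows by induction from the formulas for the later layers. Consequently, from layer 3 onwards, $E$ adds at most
$$\eta=\tau(1+30w^2)\le\frac1{1000w}$$
to any preactivation, in absolute value. Our formulas always apply the unperturbed weights to the actual values in the previous layer, and this additive error comes on top.

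A *wire* with argument $a$ is the pair of neurons $\mathrm{ReLU}(a)$ and $\mathrm{ReLU}(a-1)$. Its value is their difference, which is always within $2\eta$ of $[0,1]$. It *carries* a bit if its value is within $2\eta$ of that bit. If $a\ge2$, the wire carries 1. If $a\le-1$, both of its neurons are exactly zero, and we call it *silent*.

Consider a threshold gate $[\sum_ic_iv_i\ge t]$ with integer coefficients, $\sum_i|c_i|\le w$ and an integer $|t|\le w$. We implement it by a wire with argument $8(\sum_ic_iv_i-t)+4$.

**Lemma 3.** *Suppose that some input wires carry bits which force the value of the gate, whatever the other input bits are. Then the output wire carries that value. If the value is 0, the wire is silent.*

*Proof.* The inputs are within $2\eta$ of a point of the subcube determined by the given bits. A linear form attains its extrema on this subcube at vertices. The argument is therefore at least $4-16w\eta\ge2$ if the forced value is 1, and at most $-4+16w\eta\le-1$ if it is 0. ∎

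This gives AND, OR, NOT, majority and copy gates. We use copy gates to arrange all circuits in layers.

### 5.2 Measuring the Distance to the Binary Points

Let $d$ be the $\ell_1$ distance from $x$ to $\{0,1\}^n$. Layer 1 consists of the $4n$ neurons in the identity
$$d=\sum_i\big(\mathrm{ReLU}(-x_i)+\mathrm{ReLU}(x_i)-2\,\mathrm{ReLU}(x_i-\tfrac12)+2\,\mathrm{ReLU}(x_i-1)\big).$$
Each $x_i$ is also a linear combination of these neurons. Layer 2 is wired so that, when $E=0$, it computes
$$u_0=\mathrm{ReLU}(16-160d),\qquad u_i=\mathrm{ReLU}(x_i-2d)\quad(1\le i\le n).$$
Put $z_1=8-u_0$. Layer 3 contains $n$ *plaintext wires*, with arguments $12(u_i-\frac12)$.

**Lemma 4.** *For every query, the neurons of layer 2 have value at most $16.001$. If $z_1\le7$, the plaintext wires carry the nearest binary point $s$. If $x$ is binary, then $z_1\le-7.9$.*

*Proof.* We have $|x_i|\le1+d$ and $\sum_i|x_i|\le n+d$. Each neuron of layer 1 therefore has error at most $\tau w(1+d)$ and value at most $2(1+d)$. The preactivations of layer 2 have error $O(\tau w^2)(1+d)$, which is at most $(1+d)/1000$ for small $c_0$.

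The negative multiples of $d$ dominate this error, so $u_0\le16.001$ and $u_i\le1.001$ for all $x$. If $z_1\le7$, then $u_0\ge1$, which forces $d<0.1$. In that case $|u_i-s_i|\le3d+0.002<1/3$, so the wires carry $s$. Finally, $d=0$ gives $u_0\ge15.999$. ∎

Let $K=m+|\sigma|+4$, where $|\sigma|$ is the signature length. We extract $K$ digits by iterating the four-neuron function
$$\mathrm{FOLD}(z)=4\big(\mathrm{ReLU}(z)+\mathrm{ReLU}(-z)-\mathrm{ReLU}(z-4)-\mathrm{ReLU}(-z-4)\big)-8,$$
which equals $\min\{4|z|-8,8\}$. The resulting values $z_1,\dots,z_K$ satisfy
$$|z_{j+1}-\mathrm{FOLD}(z_j)|\le16\eta<0.01.$$
Folding amplifies errors, so most of these digits say little about the true distance. This is harmless, since we only need the rest of the network to agree on them.

There are three *readers*, with thresholds $-\frac12$, $0$ and $\frac12$. The reader with threshold $\rho$ has $K$ wires, with arguments $20(z_j-\rho)$. It is *good* if $|z_j-\rho|\ge0.1$ for all $j$. Its wires then carry the word $g$ with $g_j=[z_j>\rho]$.

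The *position* of a word is its rank in a reflected Gray code. The empty word has position 0, and
$$\mathrm{pos}(1g)=2^{|g|}+\mathrm{pos}(g),\qquad\mathrm{pos}(0g)=2^{|g|}-1-\mathrm{pos}(g).$$

**Lemma 5.** *At least two readers are good, and the positions of any two good readers differ by at most 1. If $x$ is binary, all three readers are good and have position 0.*

*Proof.* If all $|z_j|\ge0.6$, the three readers are good and agree. Otherwise let $j$ be the first index with $|z_j|<0.6$. The next value, if there is one, is at most $-5.5$, and all later values are at least $7.9$.

Thus only $z_j$ can spoil a reader, and it spoils at most one. The good readers can differ only in digit $j$, which is followed by the empty word or by $01\cdots1$. Both of these suffixes have position 0. The two choices of digit $j$ therefore give consecutive positions, and a common prefix preserves this property.

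On a binary input every reader obtains $01\cdots1$, by Lemma 4. ∎

### 5.3 Switching Off the Key

Write a position as $P=4q+r$ with $0\le r\le3$. Call $q$ *valid for $s$* if its expansion in $K-2$ bits is $01\|y\|\sigma$, where $y\in\{0,1\}^m$ and $\sigma$ is a valid signature on $(s,y)$. One valid value is
$$q^*=01\,\|\,\mathcal B_k(s)\,\|\,\mathrm{Sign}_{sk}(s,\mathcal B_k(s)).$$
The core is meant to compute
$$F(P)=\begin{cases}\mathcal B_k(s)&\text{if }P\le4q^*+1,\\0^m&\text{otherwise.}\end{cases}$$
This function can change only between the two positions in $J=\{4q^*+1,4q^*+2\}$.

**Algorithm 2: The Core**

1. For each reader, compute the following by public Boolean circuits, from its wires and the plaintext wires:
   - $V=[q\text{ is valid for }s]$;
   - $\mathrm{Off}=V\wedge[r\in\{1,2\}]$;
   - $\mathrm{Pub}$, which is the field $y$ of $q$ if $r\le1$, and $0^m$ otherwise.
2. Let $o$ be the majority of the three values of $\mathrm{Off}$.
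3. For each secret bit $\kappa_i$, the register contains the gate $[-o\ge1-\kappa_i]$. It computes $\kappa_i\wedge\neg o$.
4. For each reader, use the register to compute $\mathrm{Sec}$, which is $\mathcal B_k(s)$ if $q<q^*$, and $0^m$ otherwise.
5. For each reader, compute bit by bit, with exactly the gates shown,
$$\mathrm{Out}=\neg g_1\wedge\big((V\wedge\mathrm{Pub})\vee(\neg V\wedge\mathrm{Sec})\big).$$
6. Let $Y$ be the bitwise majority of the three values of $\mathrm{Out}$.

The register lies in a later layer than the front end and steps 1 and 2. Hence those parts do not depend on $\kappa$, even through weight errors.

Let $P$ and $P'$ be the positions of the first two good readers. Call a query *forging* if $z_1\le7$ and one of $\lfloor P/4\rfloor,\lfloor P'/4\rfloor$ is valid for $s$ but differs from $q^*$.

**Lemma 6.** *Every query which is not forging falls into one of three cases.*

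*(a) $z_1>7$. Then $Y$ carries $0^m$.*

*(b) $z_1\le7$ and $P,P'\in J$. Then the register is silent, and it would be silent with any other stored secret.*

*(c) $z_1\le7$ and $P,P'$ are not both in $J$. Then $Y$ carries $F(P)$.*

*Proof.* We apply Lemma 3 throughout. In case (a), the wire $g_1$ of every reader carries 1. This forces every $\mathrm{Out}$ to $0^m$.

In the other cases the plaintext wires carry $s$. Since the query is not forging, each of our two readers has $V=1$ exactly when its $q$ equals $q^*$. It has $\mathrm{Off}=1$ exactly when its position is in $J$.

In case (b), $o$ therefore carries 1. This forces every register gate to 0, for either value of $\kappa_i$.

In case (c), Lemma 5 gives $F(P)=F(P')$. It suffices to show that $\mathrm{Out}$ carries this value for both readers.

Suppose first that neither position is in $J$. Then $o$ carries 0 and the register carries $\kappa$. A reader with $q=q^*$ selects $\mathrm{Pub}$, and any other reader selects $\mathrm{Sec}$. Either way it selects the value of $F$. The factor $\neg g_1$ changes nothing, because $g_1=1$ means that $q$ has leading bit 1, and then $F$ is $0^m$.

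Suppose next that exactly one position is in $J$. The register may now hold intermediate values. However, both positions lie in $\{4q^*,\dots,4q^*+3\}$, so both readers have $V=1$ and $g_1=0$. The gates $\neg V\wedge\mathrm{Sec}$ are forced to 0, whatever $\mathrm{Sec}$ holds. Both readers output $\mathrm{Pub}$, which equals $F$. ∎

### 5.4 Removing the Analog Traces

In cases (a) and (c), $Y$ carries a string $v$ which a simulator can determine. The exact values on its wires may still depend on the key. We give two tails which remove this dependence. Their layers contain no other neurons.

**The Counter.** This tail has $2^m$ layers, each of which adds 1 to its state modulo $2^m$. Number the state bits $v_0,\dots,v_{m-1}$ from the least significant, and let $S_i=\sum_{j<i}v_j$. Bit $i$ of the next state is the sum of two gates which are never both 1:
$$[S_i-v_i\ge i]\ +\ [mv_i-S_i\ge m-i+1].$$
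The first says that $v_i=0$ and a carry arrives. The second says that $v_i=1$ and no carry arrives. The sums are absorbed into the next layer, so the coefficients of each gate have total absolute value at most $4m$. The output layer returns the last state.

**Lemma 7.** *If $Y$ carries $v$, the output of the counter is within $5\eta$ of $v$. It can be computed exactly from $v$ and $E$.*

*Proof.* By Lemma 3, the state after $t$ layers is $v+t\bmod2^m$, so the last state is $v$. Each output has error at most $4\eta$ from its two wires and $\eta$ from the output layer.

At $t=2^m-v$ the state is zero. All the gates of that layer are forced to 0, so the layer is dead. Evaluating the remaining perturbed layers on the zero vector gives the exact output. ∎

**The Damper.** For finite $p$, let $T$ be the least even integer with $T\ge1+2(p+\lambda)/\log(1/\tau)$. This tail has $T$ layers of $m$ neurons,
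$$a^t_i=\mathrm{ReLU}(1-2a^{t-1}_i),$$
where $a^0$ lists the values of the wires $Y$. The output layer returns $a^T$.

**Lemma 8.** *If $Y$ carries $v$, the output of the damper is within $6\eta$ of $v$. It can be computed from $v$ and $E$ to within $2^{-p-\lambda}$.*

*Proof.* Compare the true run with a run under the same $E$ in which $a^1$ is replaced by $\tilde a^1=(1-v_i)_i$. In both runs, each coordinate alternates between exactly 0 and a value within $5\eta$ of 1. The phase depends only on $v_i$. Since $T$ is even, the first claim follows.

Whenever a neuron is active, its own predecessor is zero in both runs. The difference between the runs can therefore reach it only through entries of $E$. Hence
$$\|a^{t+1}-\tilde a^{t+1}\|\le m\tau\,\|a^t-\tilde a^t\|.$$
The outputs differ by at most $5\eta(1+m\tau)(m\tau)^{T-1}$. Since $m\tau\le\tau^{2/3}$, this is at most $2^{-p-\lambda}$. ∎

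### 5.5 Correctness and Security

**Theorem 2 (Secure Implementation).** *Assume that one-way functions exist. For every primitive $\mathcal B$ there are polynomially bounded $w$ and $L_0$ with the following property. Let $\tau\le c_0/w^3$, and let $p$ be a precision for which*
$$H=\min\Big\{2^m,\ \frac{2p}{\log(1/\tau)}\Big\}$$
*is polynomially bounded. Then $\mathcal B$ has a $\tau$-correct, $(\tau,p)$-secure implementation of width at most $w$ and depth at most $L_0+H$. Its parameters have magnitude $O(m)$, and it is exact on binary inputs when $E=0$.*

*Moreover, one simulator works for all efficient adversaries. It calls $\mathcal B_k$ at most once per query, and the real and simulated views have negligible statistical distance.*

*Proof.* Use the front end and the core, followed by the counter if $H=2^m$ and by the damper otherwise. The front end and core have polynomial size, independently of $p$ and $\tau$. The damper has at most $2p/\log(1/\tau)+2\lambda+3$ layers, and we absorb the last two terms into $L_0$. All parameters are $O(1)$, except those of the counter, which are $O(m)$.

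On a binary input, $P=P'=0$ by Lemma 5. The value $q=0$ is never valid, so case (c) of Lemma 6 applies and $Y$ carries $\mathcal B_k(s)$. Lemmas 7 and 8 give $\tau$-correctness. When $E=0$ we may take $\eta=0$, and the output is exact.

The simulator generates its own pair $(sk,vk)$ once. It then knows all the parameters outside the register, and answers each query as follows.

**Algorithm 3: The Simulator on $(x,E)$**

1. Evaluate the perturbed front end exactly. If $z_1>7$, set $v=0^m$ and go to step 5.
2. Determine $s$, $P$ and $P'$. Ask for $\mathcal B_k(s)$, sign $(s,\mathcal B_k(s))$, and form $q^*$.
3. If the query is forging, abort.
4. If $P,P'\in J$, evaluate the whole perturbed network with the all-zero secret in its register, and go to step 6. Otherwise set $v=F(P)$.
5. Compute the output from $v$ and $E$, by Lemma 7 or Lemma 8.
6. Return the output, with random rounding if $p$ is finite.

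Couple the real and simulated experiments by using the same keys and the same coins for the adversary. Consider a query which is not forging.

In case (b) of Lemma 6, the register is silent both in the real network and in the network evaluated by the simulator. All their other parameters coincide, so their outputs are equal.

In cases (a) and (c), the simulator has the correct $v$. With the counter, its output is exact. With the damper, the rounded answers can be coupled to agree except with probability $m2^{-\lambda}$.

It remains to bound the probability of a forging query in the simulated experiment. The simulator uses $sk$ only to sign messages of the form $(s,\mathcal B_k(s))$. A forger who chooses $k$ can therefore run this experiment with a signing oracle.

A forging query gives the forger a valid $q=01\|y\|\sigma$ different from $q^*$, and hence a valid pair $((s,y),\sigma)$. Signing is deterministic, so the only pair involving $s$ which the oracle can have returned is the one encoded in $q^*$. The new pair is thus a forgery, and this event has negligible probability. Summing the coupling errors over polynomially many queries completes the proof. ∎

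Pseudorandom functions imply one-way functions, so for them the two bounds meet without any further assumption.

**Corollary 2.** *Let $\mathcal B$ be a pseudorandom function with $n=\omega(\log\lambda)$, and let $\tau$ be a sufficiently small inverse polynomial.*

1. *A $\tau$-correct, $(\tau,\infty)$-secure implementation exists if and only if $m=O(\log\lambda)$. In that case, depth $2^m-1$ is necessary for large $\lambda$, and depth $2^m+L_0$ is sufficient.*
2. *For finite $p$ and polynomially bounded weights, depth $\min\{2^m-1,\Omega(p/\log\lambda)\}$ is necessary, and depth $L_0+\min\{2^m,O(p/\log\lambda)\}$ is sufficient. The implied constants depend on the degrees of the polynomial bounds.*

*Proof.* Combine Corollary 1 with Theorem 2, recalling that implementations have polynomial size. ∎

## 6 Conclusion

With exact weights, security against real-valued queries costs three layers. With worst-case weight errors in fully connected layers, it costs either one layer per output value, or a number of layers which grows linearly with the attacker's precision. For pseudorandom functions, the smaller of these two costs is unavoidable.

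Our lower bound does not cover random errors which are unknown to the attacker, or hardware in which absent connections are exactly zero. Our construction contains signing and verification circuits, and we make no claim that it is practical. It remains open whether these circuits can be avoided, and whether the perfect simulation of [11] can be achieved with positive tolerance for short outputs.
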